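# Sharp Bias Regions for Consensus in Opinion Evolution under Cognitive Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion model of Alvim, Gaspar da Silva, Knight and Valencia, a strongly connected society reaches consensus if all its biases are continuous and lie in the receptive-resistant region $\mathbf R\subseteq[-1,1]^2$. We study how far this region can be enlarged. We define two larger regions, $\mathbf U$ and $\mathbf D$, which allow fanaticism in one direction of disagreement and backfire in the other. If all biases are continuous and lie in the same one of these regions, every strongly connected aperiodic society reaches consensus. Our main result is a converse for *rich* families of continuous biases. These are the families that contain all continuous biases in $\mathbf R$, and those whose members vanish and are differentiable at $0$, not all with derivative zero. A rich family with no zero at $\pm1$ guarantees consensus on all such societies if and only if it lies in $\mathbf U$ or in $\mathbf D$. When every agent has self-influence, we classify all rich families. For arbitrary graphs, we show that a family of continuous biases lets the source components decide consensus exactly when it lies in $\mathbf U\cap\mathbf D$.

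**Keywords:** Cognitive bias, Consensus, Multi-Agent Systems, Social Networks

## 1 Introduction

People in a social network revise their opinions in response to those of their contacts, and a basic question is whether they end up agreeing. In the DeGroot model [2] each revision is a weighted average, and agreement follows whenever the network is strongly connected and aperiodic.

Alvim, Gaspar da Silva, Knight and Valencia [1] added *cognitive biases* to this model. An agent who faces a disagreement $x$ reacts to a distorted value $\beta(x)$. Their main theorem gives consensus in strongly connected graphs when all biases are continuous and lie in the region $\mathbf R$, where a reaction has the sign of the disagreement and a smaller size. They also give particular biases outside $\mathbf R$ for which consensus fails. Later work treats opinion-dependent bias factors [5] and changing or partially synchronous influence [6].

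These are sufficient conditions on the biases, and they cover only updates that are still averages. They do not tell us which biases can be tolerated. In particular, they exclude agents who overreact to good news and discount bad news, although asymmetric updating is well documented [8].

We address this question with two regions $\mathbf U$ and $\mathbf D$, mirror images of each other. Each has area $5/2$, while $\mathbf R$ has area $1$.

- **Sufficiency (Th. 1).** Continuous biases that all lie in $\mathbf U$, or all in $\mathbf D$, give consensus in strongly connected aperiodic graphs. Continuity can be weakened to a one-sided bound, and aperiodicity can be replaced by a strictness condition on a single edge. This contains the main theorem of [1]. The one-sided mechanism behind it is that of Proskurnikov, Calafiore and Cao [7].
- **Necessity (Ths. 2 and 3).** For rich families of continuous biases (Def. 4), these are the only two possibilities, up to the points $(\pm1,0)$. Every other rich family sustains periodic disagreement in some strongly connected society. This includes societies sharing one continuous bias with $\beta(0)=0$ and $\beta'(0)\ne0$. For graphs with all self-loops we also settle the two remaining points.
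- **Arbitrary graphs (Th. 4).** The source-component criterion of [1] holds for a family of continuous biases if and only if the family lies in $\mathbf U\cap\mathbf D$. Richness is not needed here.

## 2 The Opinion Model and Asymmetric Biases

### 2.1 Influence Graph and Bias Update

We recall the model of [1]. An *influence graph* $G=(A,E,I)$ has agents $A=\{1,\dots,n\}$, with $n\ge2$, and a weight $I_{j,i}\in(0,1]$ on each edge $(j,i)\in E$. Write $A_i=\{j:(j,i)\in E\}$ for the influencers of $i$, and let $\overline{I_{j,i}}=I_{j,i}/\sum_{k\in A_i}I_{k,i}$.

The graph is *aperiodic* if its cycle lengths have greatest common divisor $1$. It is *reflexive* if every agent has a self-loop. Reflexive graphs are aperiodic.

**Definition 1 (Bias Opinion Model [1]).** A *bias* is a function $[-1,1]\to[-1,1]$. A *model* consists of an influence graph, a bias $\beta_{i,j}$ for each $(j,i)\in E$, and a state $B^0\in[0,1]^n$. Its *run* is given by $B^{t+1}=\mu(B^t)$, where
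$$\mu(B)_i=\Big[B_i+\sum_{j\in A_i}\overline{I_{j,i}}\,\beta_{i,j}(B_j-B_i)\Big]_0^1$$
and $[z]_0^1=\min(\max(z,0),1)$ is the clamp. The model *converges to consensus* if all the $B_i^t$ tend to one limit.

We call the sum above the *reaction* of agent $i$.

The *mirror* of a bias is $\beta^*(x)=-\beta(-x)$. Replacing every bias by its mirror and every opinion $B_i^t$ by $1-B_i^t$ turns a run into a run.

### 2.2 An Example

**Example 1 (Wishful Thinking).** Let $\mathtt{wish}(x)=\min(1,3x/2)$ for $x\ge0$ and $\mathtt{wish}(x)=x/10$ for $x<0$. Two agents with this bias influence only each other and start at $0.2$ and $0.4$. One step takes opinions $m$ and $m+x$ to $m+1.5x$ and $m+0.9x$. So the gap shrinks by the factor $0.6$, and both opinions tend to
$$0.2+0.9\cdot0.2/0.4=0.65.$$
This limit exceeds both initial opinions, so no theorem about averaging updates covers it.

## 3 Bias Regions and Consensus

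### 3.1 Bias Regions

Let $\mathbf S=[-1,1]^2$. A bias *is in* a region $X\subseteq\mathbf S$ if its graph is contained in $X$. A family of biases is in $X$ if each member is. The region of [1] is
$$\mathbf R=\{(x,y)\in\mathbf S: xy>0,\ |y|<|x|\}\cup\{(0,0)\}.$$

**Definition 2 (Upward and Downward Regions).**
$$\mathbf U=\{(x,y)\in\mathbf S:(x>0\text{ and }y>0)\text{ or }(x\le0\text{ and }y\ge x)\},$$
$$\mathbf D=\{(x,y)\in\mathbf S:(x<0\text{ and }y<0)\text{ or }(x\ge0\text{ and }y\le x)\}.$$

An agent with a bias in $\mathbf U$ is attracted by higher opinions and may overshoot them by any amount. The agent may follow lower opinions, ignore them or be repelled by them, but does not overshoot them.

Mirroring exchanges $\mathbf U$ and $\mathbf D$. Their intersection is $\mathbf R$ together with the DeGroot diagonal $y=x$. In particular, an odd bias in $\mathbf U$ is in $\mathbf U\cap\mathbf D$, so the gain beyond the diagonal comes from asymmetric biases.

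**Definition 3 (Firm and Strict Biases).** A bias $\beta$ in $\mathbf U$ is *firmly* in $\mathbf U$ if $\inf_{x\ge r}\beta(x)>0$ for all $r\in(0,1]$. It is *strictly* in $\mathbf U$ if, in addition, $\inf_{x\le-r}(\beta(x)-x)>0$ for all $r\in(0,1]$. The notions for $\mathbf D$ are obtained by mirroring.

A continuous bias in $\mathbf U$ is firmly in $\mathbf U$. It is strictly in $\mathbf U$ unless $\beta(x)=x$ for some $x<0$.

### 3.2 Consensus under One-Sided Biases in Strongly Connected Graphs

**Theorem 1 (One-Sided Consensus).** Let $G$ be strongly connected and let every bias be firmly in $\mathbf U$. If $G$ is aperiodic, or if at least one bias is strictly in $\mathbf U$, then the model converges to consensus. The same holds for $\mathbf D$.

Continuous biases in $\mathbf R$ are strictly in $\mathbf U$, so this contains [1, Th. 1]. The bias $\mathtt{wish}$ is also strictly in $\mathbf U$. So is the discontinuous bias equal to $1$ for $x>0$ and to $-x^3$ for $x\le0$, which joins one half of the fanaticism bias of [1] to one half of its backfire bias. All of these can be mixed in one society.

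For the proof, let $w\in(0,1]$ be a lower bound for the $\overline{I_{j,i}}$ on edges. Let $g(r)>0$ be the minimum of $r$, of the first infima of Def. 3 over all biases of the model, and of the second infima over its strict biases. Put $f(r)=w\,g(r/2)$, so that $0<f(r)<r$.

**Lemma 1 (Propagation).** Let $G$ be any graph, with all biases firmly in $\mathbf U$. Let $m\le\min B$ and $r\in(0,1]$. Then $\min\mu(B)\ge m$. Moreover, for $(j,i)\in E$, we have $\mu(B)_i\ge m+f(r)$ in each of these cases:

1. $B_j\ge m+r$;
2. $B_i\ge m+r$ and $\beta_{i,j}$ is strictly in $\mathbf U$.

*Proof.* An agent without influencers does not move. For any other agent $i$, the opinion before clamping is a weighted average of the numbers $z_k=B_i+\beta_{i,k}(B_k-B_i)$, $k\in A_i$. By Def. 2, $z_k\ge\min(B_i,B_k)\ge m$. This gives the first claim.

In both cases we show that $z_j\ge m+g(r/2)$. This is clear if $\min(B_i,B_j)\ge m+r/2$. Otherwise let $x=B_j-B_i$. In case 1 we have $x>r/2$, and we use $z_j=B_i+\beta_{i,j}(x)$. In case 2 we have $x<-r/2$, and we use $z_j=B_j+(\beta_{i,j}(x)-x)$.

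The average is therefore at least $m+f(r)$. The clamp preserves this bound because $m+f(r)\le m+r\le1$. ∎

*Proof of Th. 1.* If $G$ is aperiodic, let $G'=G$. Otherwise form $G'$ by adding a loop at an agent $i$ that has a strict bias $\beta_{i,j}$. Then $G'$ is strongly connected and aperiodic, so for some $d\ge1$ it has a walk of length exactly $d$ between every ordered pair of agents.

By Lem. 1, $m_t=\min B^t$ is non-decreasing. Suppose that $\max B^t-m_t\ge r$. Apply the lemma with $m=m_t$ along the walks of length $d$ from a maximal agent. This gives $m_{t+d}\ge m_t+f^d(r)$, where $f^d$ is the $d$-th iterate.

Since $\sum_t(m_{t+d}-m_t)\le d$, there are at most $d/f^d(r)$ such times $t$. Hence $\max B^t-m_t\to0$, and $m_t$ converges. Mirroring gives the statement for $\mathbf D$. ∎

### 3.3 The Biases That Guarantee Consensus

A family $\mathcal F$ of biases *guarantees consensus* on a class of graphs if every model with a graph in that class and biases from $\mathcal F$ converges to consensus.

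**Definition 4 (Rich Families).** A family $\mathcal F$ of continuous biases is *rich* if at least one of the following holds.

- **(F1)** It contains all continuous biases in $\mathbf R$.
- **(F2)** Each member vanishes and is differentiable at $0$, and some member has a nonzero derivative there.

Condition (F1) covers every enlargement of the family in [1, Th. 1] by continuous biases. Condition (F2) allows $\mathcal F$ to be a single bias, in which case a counterexample must be built from the graph and the initial state alone.

**Theorem 2 (Periodic Disagreement).** Let $\mathcal F$ be rich, and suppose it is neither in $\mathbf U\cup\{(1,0)\}$ nor in $\mathbf D\cup\{(-1,0)\}$. Then some model with biases from $\mathcal F$, on a strongly connected reflexive graph, has a periodic (possibly constant) run in which the opinions are never all equal.

The two violations may be arbitrarily small, and they may occur at unrelated levels of disagreement.

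To account for the points $(\pm1,0)$, define
$$\mathbf U_0=\{(x,y)\in\mathbf U:xy>0\}\cup\{(0,0),(1,0)\},$$
and let $\mathbf D_0$ be its mirror image.

**Theorem 3 (Characterization).** Let $\mathcal F$ be rich.

1. Suppose no member of $\mathcal F$ vanishes at $1$ or $-1$. Then $\mathcal F$ guarantees consensus on strongly connected aperiodic graphs if and only if it is in $\mathbf U$ or in $\mathbf D$.
2. Without that assumption, $\mathcal F$ guarantees consensus on strongly connected reflexive graphs if and only if it is in one of $\mathbf U$, $\mathbf D$, $\mathbf U_0$, $\mathbf D_0$.

The theorem of [1] also allows periodic graphs, and its region is open apart from the origin. For regions of that kind we obtain an exact answer too.

**Corollary 1 (Enlargements of $\mathbf R$).** Let $\mathbf R\subseteq X\subseteq\mathbf S$, with $X\setminus\{(0,0)\}$ open in $\mathbf S$. The family of all continuous biases in $X$ guarantees consensus on all strongly connected graphs if and only if that family is in $\mathbf U$ or in $\mathbf D$.

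*Families that are not rich.* Th. 2 needs some hypothesis on $\mathcal F$. The bias $|x-\tfrac12|/2$ is in neither of its two regions. Yet in a reflexive graph it raises each opinion by at least $w/4$ per step, until that opinion reaches $1$.

### 3.4 Proof Outline of Th. 2

The complete proofs of Th. 2, Th. 3 and Cor. 1 are in the Appendix.

The society is built around a *ladder* of agents with fixed, closely spaced opinions. Each is held in place by balancing an influence from above against one from below. The difficulty lies at the two ends. The top of the ladder needs support from a group, called a *cap*, which stays high although it listens to the ladder. A violation of $\mathbf D$ provides such a cap, and a violation of $\mathbf U$ provides one for the bottom.

If some bias ignores or is repelled by a lower opinion, one agent at opinion $1$ is a cap. Otherwise some bias overshoots, say $\varphi(b)>b$. We then use a sawtooth wave on a directed cycle. Each agent sinks slowly from $1$ to about $1-b$, and jumps back to $1$ one step after its influencer on the cycle does.

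Under (F2), one such wave may spend too little time near $1$ to support the ladder. We therefore stack $K$ cycles, each pulled down by the previous one. Lem. A.3 shows that the descent of the last cycle is concentrated in a window of length $o(K)$ around a time proportional to $K$. All cycles jump back shortly after this window. The last cycle thus spends an arbitrarily large fraction of its period near $1$, and its agents together support the ladder.

### 3.5 Consensus in Arbitrary Graphs

A *source component* is a strongly connected component that no edge enters from outside. Consensus always implies that the source components converge to a common value. The converse is proved in [1, Th. 2] for continuous biases in $\mathbf R$. Here only the diagonal can be added.

**Theorem 4 (Source Components).** For any family $\mathcal F$ of continuous biases, the following are equivalent.

1. In every model with biases from $\mathcal F$, if all agents in source components converge to one value $v$, then all agents converge to $v$.
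2. $\mathcal F$ is in $\mathbf U\cap\mathbf D$.

The proof is in the Appendix.

## 4 Concluding Remarks and Related Work

For rich families, and up to the points $(\pm1,0)$, a consensus guarantee in strongly connected aperiodic societies requires that all departures from averaging lean the same way. Their size does not matter.

The model, the region $\mathbf R$ and the source-component criterion are from [1]. Moreau [4] and Lorenz and Lorenz [3] give general consensus theorems for nonlinear averaging maps. Paz, Rocha, Tobón and Valencia [5] multiply disagreements by continuous state-dependent factors in $[0,1]$. Paz, Knight, Ramírez, Rocha and Valencia [6] treat time-varying averaging, including biases in $\mathbf R$ under fair partial synchrony. The updates in [5,6] never leave the range of the current opinions. Those papers do cover forms of state and time dependence that we do not consider.

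The closest antecedent of Th. 1 is the theory of recurrent averaging inequalities $B^{t+1}\ge W(t)B^t$ of Proskurnikov, Calafiore and Cao [7]. The idea that a one-sided bound suffices under strong connectivity is found there. Suppose that, for some $c\in(0,1)$, all biases satisfy $\beta(x)\ge cx$ for $x\ge0$ and $\beta(x)\ge(1-c)x$ for $x\le0$. Then Th. 1 follows from [7, Th. 3]. Our direct proof needs no linear bounds.

The necessity statements in [7, Th. 2 and Lem. 6] concern the graph and arbitrary solutions of an inequality. In our converse the biases are prescribed, and disagreement must be realized by an exact run. Th. 2, the resulting classifications and the necessity part of Th. 4 are the main contributions, and we know of no earlier versions of them. The proof of Lem. A.3 uses the standard method of comparison with exponential barriers.

Some cases remain open. On strongly connected graphs we do not classify families that are not rich, such as those whose members all have derivative $0$ at $0$. When periodic graphs are allowed, we do not classify all families that lie in one of the regions of Th. 2 but touch the diagonal or a point $(\pm1,0)$. Our periodic runs use the clamp, and we make no claim about their stability.

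## A Appendix

### A.1 Periodic Building Blocks

**Lemma A.1 (Swap).** Let $\varphi(0)=0$, $\varphi(d)>d$ and $\varphi(-d)<-d$ for some $d\in(0,1)$. Using only the bias $\varphi$, two agents can exchange two distinct opinions forever. This can be arranged in a strongly connected reflexive graph, and also in a graph whose only source component is a third, constant agent.

*Proof.* By mirroring, assume $\varphi(d)\ge-\varphi(-d)$. Let $\theta=-d/\varphi(-d)\in(0,1)$. Two agents at $1$ and $1-d$ influence each other with weight $\theta$. Each gives weight $1-\theta$ to itself in the first version, and to an uninfluenced agent at $1$ in the second.

The upper agent has reaction $\theta\varphi(-d)=-d$. The lower agent has reaction at least $\theta\varphi(d)\ge d$, so it moves to $1$. ∎

A *ring* with profile $\xi(0),\dots,\xi(T-1)$, where $T\ge2$, is a set of agents indexed by $\mathbb Z/T\mathbb Z$. At time $t$, agent $s$ is in *phase* $s+t$ and is meant to hold $\xi(s+t)$. To verify that this is a run, it suffices to check that the update takes each agent to the opinion of its next phase. The multiset of opinions in a ring does not depend on time.

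Let $\varphi$ be a continuous bias with $\varphi(b)>b$ for some $b\in(0,1)$. Choose $\theta\in(0,1)$ and $0<\delta<\min(b,1-\theta)$ such that
$$\theta\varphi(u)\ge u+\delta\quad\text{for all }u\in[b-\delta,b].\tag{1}$$
Define
$$H(p)=p+\theta\varphi(-p).\tag{2}$$

**Lemma A.2 (Sawtooth).** Let $0=u(0)\le\dots\le u(T-1)$, with $u(T-1)\in[b-\delta,b]$. In a ring with profile $1-u$, let agent $s+1$ influence agent $s$ with proportional weight $\theta$ and bias $\varphi$. Suppose that all other edges contribute $-e(s)\in[-\delta,0]$ to the reaction of an agent in phase $s$, and that
$$H\big(u(s+1)-u(s)\big)=e(s)\qquad(0\le s<T-1).$$
Then each agent moves to its next phase.

*Proof.* For $s<T-1$, put $p=u(s+1)-u(s)$. The reaction is $\theta\varphi(-p)-H(p)=-p$, as required.

In phase $T-1$ the influencer in the ring holds $1$. By (1), the reaction is at least $\theta\varphi(u(T-1))-\delta\ge u(T-1)$. After clamping, the new opinion is $1$. ∎

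**Lemma A.3 (Sharp Delay).** Let $b\in(0,1)$, and let $P:[0,b]\to\mathbb R$ satisfy:

- $0\le P(x)\le x/2$;
- $\inf_{[x_0,b]}P>0$ for every $x_0\in(0,b]$;
- $P(x)/x\to\alpha>0$ as $x\downarrow0$.

Define $u_0(s)=b$ and, for $k\ge1$,
$$u_k(0)=0,\qquad u_k(s+1)=u_k(s)+P\big(u_{k-1}(s)-u_k(s)\big).$$
Then each $u_k$ is non-decreasing, $0\le u_k\le u_{k-1}\le b$, and
$$\lim_{K\to\infty}u_K(\lfloor\tau K\rfloor)=\begin{cases}0&\text{if }0<\tau<1/\alpha,\\ b&\text{if }\tau>1/\alpha.\end{cases}$$

*Proof.* Induction on $k$ and then on $s$ gives
$$u_k(s)\le u_k(s+1)\le u_{k-1}(s)\le u_{k-1}(s+1).$$
So the recursion is well defined and the order claims hold. Note that $\alpha\le1/2$. In the induction steps below, write $u=u_k(s)$ and $v=u_{k-1}(s)$.

*The case $\tau<1/\alpha$.* Choose $a$ with $\alpha<a<\min(1,1/\tau)$, and $x_0\in(0,b]$ with $P(x)\le ax$ on $[0,x_0]$. For $0<\lambda\le x_0/2$ we claim that
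$$u_k(s)\le z_k(s):=(1+\lambda)^{-k}(1+a\lambda)^s.$$
This holds if $k=0$ or $s=0$. For the step, put $z=z_k(s)$, so that $u\le z$ and $v\le(1+\lambda)z$. We need $u+P(v-u)\le(1+a\lambda)z$, which is trivial if $z\ge1$. Let $z<1$.

- If $v-u\le x_0$, then $u+P(v-u)\le(1-a)u+av\le(1+a\lambda)z$.
- If $v-u>x_0$, then $u+P(v-u)\le v-x_0/2\le z+\lambda-x_0/2\le z$.

This proves the claim. Since $a\tau<1$, we have $(1+a\lambda)^\tau<1+\lambda$ for small $\lambda$. For such $\lambda$, $z_K(\lfloor\tau K\rfloor)\to0$.

*The case $\tau>1/\alpha$.* Choose $a$ with $1/\tau<a<\alpha$, and $x_0\in(0,b]$ with $P(x)\ge ax$ on $[0,x_0]$. For $0<2\lambda\le\inf_{[x_0,b]}P$ we claim that
$$b-u_k(s)\le z_k(s):=(1-\lambda)^{-k}(1-a\lambda)^s.$$
Again this holds if $k=0$ or $s=0$. Put $z=z_k(s)$, so that $b-u\le z$ and $b-v\le(1-\lambda)z$. We need $b-u-P(v-u)\le(1-a\lambda)z$. If $z\ge2$, the right side is at least $1$. Let $z<2$.

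- If $v-u\le x_0$, the left side is at most $(1-a)(b-u)+a(b-v)\le(1-a\lambda)z$.
- If $v-u>x_0$, it is at most $z-2\lambda\le(1-a\lambda)z$.

Since $a\tau>1$, we have $(1-a\lambda)^\tau<1-\lambda$ for small $\lambda$. For such $\lambda$, $z_K(\lfloor\tau K\rfloor)\to0$. ∎

### A.2 Caps

Let $\mathcal F$ be rich. Fix $\rho\in\mathcal F$ with $\rho(0)=0$ and $\rho'(0)\ne0$, taking $\rho(x)=x/2$ under (F1). Fix $r_0\in(0,1/2)$ such that $\rho(x)/x$ has the sign of $\rho'(0)$ for $0<|x|\le r_0$. In the constructions of Secs. A.2 and A.3, self-loops carry the bias $\rho$ and so contribute nothing to reactions.

**Definition A.1 (Cap).** An *upper cap* with input $\ell$ and output $y$ is a finite set $C$ of agents with self-loops and biases from $\mathcal F$, whose only outside influencer is an *anchor* holding $\ell$ at all times. It comes with a periodic run of $C$, a set $O\subseteq C$ and a bias $\pi\in\mathcal F$ such that:

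1. every agent of $C$ lies on a walk from the anchor to $O$;
2. the sum $\sum_{j\in O}\pi(B_j^t-y)$ is independent of $t$, is nonzero, and has the sign of $\rho'(0)$.

**Lemma A.4 (Existence of Caps).** Let $\mathcal F$ be rich and not in $\mathbf D\cup\{(-1,0)\}$. Under (F2), assume also that $\beta'(0)\le1$ for all $\beta\in\mathcal F$. Then there is $\ell\in(0,1)$ such that, for every $y\in[1-r_0,1)$, an upper cap with input $\ell$ and output $y$ exists.

*Proof.* **Case 1: $\varphi(-b)\ge0$ for some $\varphi\in\mathcal F$ and $b\in(0,1)$.** Take $\ell=1-b$. An agent at $1$ who listens to the anchor through $\varphi$ stays at $1$. Let $C=O$ consist of this agent, and let $\pi=\rho$.

If Case 1 fails, every member of $\mathcal F$ is negative on $(-1,0)$, hence nonpositive on $[-1,0]$. A member can then leave $\mathbf D\cup\{(-1,0)\}$ only at a positive argument. So $\varphi(b)>b$ for some $\varphi\in\mathcal F$ and $b\in(0,1)$. We keep this $\varphi$ and $b$ in the remaining two cases.

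**Case 2: (F1) holds.** Put
$$\ell=\frac{1-b}{2},\qquad h=\frac{\ell}{2},\qquad c=\frac{\varphi(b)-b}{4}.$$
The bias $\chi(x)=\max(x/2,-h)$ is continuous and in $\mathbf R$. It satisfies $\chi(\ell-z)=-h$ for every opinion $z\ge1-b$.

Choose $T\ge2$ so large that $p=b/(T-1)$ satisfies $(1+2c)p<ch$. Then choose $\varepsilon>0$ so small that $c\varepsilon<b$ and
$$\omega:=1-(1+2c)\varepsilon>0,\qquad q:=p+\varepsilon\varphi(-p)-c\varepsilon h>0.$$
We have $q\le p-c\varepsilon h<\omega p$. Hence there is a continuous bias $\sigma$ in $\mathbf R$, linear on each side of $0$, with
$$\sigma(-p)=-q/\omega,\qquad\sigma(b)=b-c\varepsilon.$$

Take two rings with profile $\xi(s)=1-sp$, and denote their agents by $(k,s)$, $k\in\{1,2\}$. Agent $(k,s)$ has the following influencers, whose weights sum to $1$.

| Influencer | Weight | Bias |
|---|---|---|
| $(1,s+1)$ | $\varepsilon$ | $\varphi$ |
| $(2,s+1)$ | $\omega$ | $\sigma$ |
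| anchor | $c\varepsilon$ | $\chi$ |
| itself | $c\varepsilon$ | $\rho$ |

In a phase $s<T-1$ the reaction is $\varepsilon\varphi(-p)-q-c\varepsilon h=-p$. In phase $T-1$ the opinion is $1-b$ and the reaction is
$$\varepsilon(b+4c)+\omega(b-c\varepsilon)-c\varepsilon h\ \ge\ (1-2c\varepsilon)b+2c\varepsilon\ \ge\ b.$$
So every agent moves to its next phase.

Let $O$ be the first ring. Let $\pi(x)=x/2$ for $x\ge0$ and $\pi(x)=(1-y)x/(4T)$ for $x<0$. This bias is continuous and in $\mathbf R$. One agent of $O$ holds $1$, so the sum in Def. A.1 is at least $(1-y)/2-(1-y)/4>0$.

**Case 3: (F2) holds.** Since $\rho$ is negative on $(-1,0)$, we have $\rho'(0)>0$. Put $\ell=1-b$, and take $\theta,\delta,H$ as in (1) and (2). The function $H$ is continuous, with $H(0)=0$ and $H(p)\le p$ on $[0,1]$. Moreover,
$$H(p)/p\to\gamma:=1-\theta\varphi'(0)>0\qquad(p\downarrow0).$$

Choose $p_0\in(0,1)$ with $H(p)\ge\gamma p/2$ on $[0,p_0]$, and $L>0$ with $-\rho(-x)\le Lx$ on $[0,b]$. Choose $\varepsilon\in(0,\delta]$ so that $\kappa:=2\varepsilon L/\gamma\le\min(p_0,1/2)$. For $x\in[0,b]$,
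$$H(0)\le-\varepsilon\rho(-x)\le H(\kappa x).$$
By the intermediate value theorem we can choose $P(x)\in[0,\kappa x]$ with
$$H(P(x))=-\varepsilon\rho(-x).\tag{3}$$

We check the hypotheses of Lem. A.3. We have $-\varepsilon\rho(-x)\le P(x)\le x/2$, and the lower bound is continuous and positive on $(0,b]$. Also, (3) gives $P(x)/x\to\alpha:=\varepsilon\rho'(0)/\gamma>0$. Let $u_k$ be the sequences of that lemma.

Since $\rho(1-y)>0$, we can choose $0<\tau_-<1/\alpha<\tau_+$ with $\nu=\tau_-/\tau_+$ so close to $1$ that
$$\nu\rho(1-y)-(1-\nu)>0.$$
Put $T=\lfloor\tau_+K\rfloor+1$. As $K\to\infty$, Lem. A.3 gives $u_K(T-1)\to b$, and $u_K(s)\to0$ uniformly for $s\le\tau_-K$. As $\rho$ is continuous and at least $-1$,
$$\liminf_{K\to\infty}\frac1T\sum_{s=0}^{T-1}\rho\big(1-u_K(s)-y\big)\ \ge\ \nu\rho(1-y)-(1-\nu)>0.$$
Fix $K$ so large that $T\ge2$, this sum is positive, and $u_K(T-1)\ge b-\delta$. Then $u_k(T-1)\in[b-\delta,b]$ for all $k\le K$.

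For $k=1,\dots,K$, take a ring with profile $1-u_k(s)$, $0\le s<T$. Agent $(k,s)$ has the following influencers.

| Influencer | Weight | Bias |
|---|---|---|
| $(k,s+1)$ | $\theta$ | $\varphi$ |
| $(k-1,s)$, or the anchor if $k=1$ | $\varepsilon$ | $\rho$ |
| itself | $1-\theta-\varepsilon>0$ | $\rho$ |

In phase $s$, the second edge contributes $\varepsilon\rho(-x)\in[-\delta,0]$, where $x=u_{k-1}(s)-u_k(s)$. Since $u_k(s+1)-u_k(s)=P(x)$, equation (3) and Lem. A.2 show that every agent moves to its next phase. Let $O$ be ring $K$, and let $\pi=\rho$. ∎

### A.3 Proofs for Strongly Connected Graphs

**Proof of Th. 2.** Suppose that (F2) holds and some member has derivative greater than $1$ at $0$. Then Lem. A.1 applies with a small $d$, and we are done.

Otherwise Lem. A.4 applies to $\mathcal F$. It also applies to the mirror family, with $\rho^*$ and the same $r_0$. Mirroring the latter caps gives *lower caps* for $\mathcal F$. They have a fixed input $\ell'\in(0,1)$ and any prescribed output in $(0,r_0]$, and their sums have the sign opposite to $\rho'(0)$.

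Choose levels $0<y_1<\dots<y_N<1$ that include $\ell$ and $\ell'$, with $y_1\le r_0$, $y_N\ge1-r_0$ and consecutive gaps at most $r_0$. Place a ladder agent at each level. Attach an upper cap with output $y_N$ and a lower cap with output $y_1$. Their anchors are the ladder agents at $\ell$ and $\ell'$.

Ladder agent $i$ receives a self-loop and two groups of edges.

- *From above:* an edge from agent $i+1$ with bias $\rho$. If $i=N$, it instead receives edges from the set $O$ of the upper cap, with that cap's bias $\pi$.
- *From below:* the corresponding edges from agent $i-1$, or from the lower cap if $i=1$.

Let $a_i^+$ and $a_i^-$ be the unweighted sums of the biased disagreements in these two groups. They are nonzero, constant in time and of opposite signs. Give each edge from above the weight $\lambda|a_i^-|$ and each edge from below the weight $\lambda|a_i^+|$, where $\lambda>0$ is small enough that all weights are at most $1$. The reaction of agent $i$ is then zero.

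By induction on time, the ladder stays fixed and both caps follow their periodic runs. The graph is reflexive. It is strongly connected, because the ladder is a two-way path and each cap agent lies on a walk from the ladder back to the ladder. Finally, $y_1\ne y_N$. ∎

**Proof of Th. 3.** Part 1 follows from Ths. 1 and 2, since reflexive graphs are aperiodic. We prove part 2.

*Necessity.* By Th. 2 and mirroring, we may assume that $\mathcal F$ is in $\mathbf U\cup\{(1,0)\}$. If it is not in $\mathbf U$, then $\psi(1)=0$ for some $\psi\in\mathcal F$. Suppose also that $\varphi(-b)\ge0$ for some $\varphi\in\mathcal F$ and $b\in(0,1]$.

- If $b=1$, take two agents with self-loops, at $0$ and $1$, listening to each other through $\psi$ and $\varphi$ respectively. Neither moves.
- If $b<1$, use the ladder above with the one-agent upper cap of Case 1. In place of the lower cap, take an agent at $0$ with a self-loop. It listens through $\psi$ to the agent at $1$, and influences ladder agent $1$ through $\rho$. Balancing the weights as before gives a constant run without consensus on a strongly connected reflexive graph.

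Both cases contradict the guarantee. So all members of $\mathcal F$ are negative on $[-1,0)$. Being continuous and nonnegative at $0$, they vanish at $0$. Hence $\mathcal F$ is in $\mathbf U_0$.

*Sufficiency.* By Th. 1 and mirroring, only $\mathbf U_0$ needs an argument. The bound $z_k\ge\min(B_i,B_k)$ in the proof of Lem. 1 still holds, so $\min B^t$ is non-decreasing. The self-loop gives $z_i=B_i$, so a positive opinion stays positive. Hence the set $Z$ of agents at $0$ is constant from some time $t_0$ on. If $Z=A$, we have consensus.

If $Z=\emptyset$, all opinions from $t_0$ on are at least some $m\in(0,1)$. Replacing each $\beta(x)$ by $\beta(\min(x,1-m))$ does not change the run after $t_0$. The new biases are continuous and in $\mathbf U$, so Th. 1 applies.

In the remaining case there is an edge $(j,i)$ with $j\notin Z$ and $i\in Z$. For $t\ge t_0$, all terms in the reaction of $i$ are nonnegative, so they all vanish. As $B_j^t>0$, this forces $B_j^t=1$ for all $t\ge t_0$. Biases in $\mathbf U_0$ are negative on $[-1,0)$ and zero at $0$, so an agent stays at $1$ only if all its influencers are at $1$. By strong connectivity every agent is then at $1$, contradicting $Z\ne\emptyset$. ∎

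**Proof of Cor. 1.** The family $\mathcal F$ of continuous biases in $X$ satisfies (F1). By Ths. 1 and 2 and mirroring, it suffices to prove the following: if $\mathcal F$ is in $\mathbf U\cup\{(1,0)\}$, then every member is strictly in $\mathbf U$.

Let $\beta\in\mathcal F$ and $x_0\ne0$. Let $\eta\ge0$ be continuous, positive at $x_0$ and zero near $0$. By openness and compactness, $\tilde\beta=\max(-1,\beta-\eta)$ belongs to $\mathcal F$ when $\eta$ is small enough.

If $x_0=1$ and $\beta(1)=0$, then $\tilde\beta(1)<0$. If $x_0<0$ and $\beta(x_0)=x_0$, then $\tilde\beta$ falls below the diagonal at $x_0$, or just to its right when $x_0=-1$. In each case $\tilde\beta$ leaves $\mathbf U\cup\{(1,0)\}$. So neither case occurs, and $\beta$ is strictly in $\mathbf U$. ∎

### A.4 Proof for Arbitrary Graphs

**Proof of Th. 4.** *(2) implies (1).* By Lem. 1, $m_t=\min B^t$ is non-decreasing, with a limit $m\le v$. Suppose $m<v$, and put $r=(v-m)/2$. For large $t$, every source agent holds at least $m_t+r$ at all times from $t$ on.

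Each agent ends a path of some length $0\le k<n$ from a source agent. Apply Lem. 1 along this path, starting at time $t+n-k$, with lower bound $m_t$. Since $f^k(r)\ge f^n(r)$, we get $m_{t+n}\ge m_t+f^n(r)$ for all large $t$, which is impossible. So $\min B^t\to v$. By mirroring, $\max B^t\to v$.

*(1) implies (2).* Suppose that $\varphi\in\mathcal F$ is not in $\mathbf U\cap\mathbf D$. We build a counterexample to (1) that uses only $\varphi$.

If $\varphi(-b)\ge0$ for some $b\in(0,1]$, an agent at $1$ who listens only to an uninfluenced agent at $1-b$ never moves. By this and its mirror image, we may assume that $x\varphi(x)>0$ for $x\ne0$, and so $\varphi(0)=0$. After mirroring if necessary, $\varphi(b)>b$ for some $b\in(0,1)$.

Suppose first that $\varphi(-p)\ge-p$ for arbitrarily small $p>0$. Take $\theta,\delta,H$ as in (1) and (2), and choose $p_0\in(0,\delta]$ with $\varphi(-p_0)\ge-p_0$. Then $H(p_0)\ge(1-\theta)p_0>0$. Put $\varepsilon=\min(\delta,H(p_0))$ and $u(0)=0$.

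While $u(s)<b-\delta$, use the intermediate value theorem to choose $p\in(0,p_0]$ with
$$H(p)=-\varepsilon\varphi\big(u(s)-1\big),$$
and set $u(s+1)=u(s)+p$. The steps are at most $\delta$. They are also bounded below, since $p\ge H(p)\ge\varepsilon\min_{[-1,b-1]}|\varphi|>0$. So the process stops at some $u(T-1)\in[b-\delta,b]$.

Take a ring with profile $1-u$. Agent $s$ gives weight $\theta$ to agent $s+1$, weight $\varepsilon$ to a common uninfluenced agent at $0$, and the remaining weight to itself. By Lem. A.2 the ring oscillates forever, while the only source component is constant.

It remains to treat the case where $\varphi(-p)<-p$ for all small $p>0$. Then $\varphi^*(p)>p$ for these $p$. The construction just given applies to $\varphi^*$, and can be mirrored back, unless also $\varphi(p)>p$ for all small $p>0$. In that last case Lem. A.1 gives the counterexample. ∎
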